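\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\U}{\mathbb U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F_{\mathrm{TF}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\T}{\mathsf T}
\newcommand{\tO}{\widetilde O}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\DeclareMathOperator{\clip}{clip}
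\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Can a Transformer of fixed size learn efficient inference\\ from a fixed prior?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer pretrained on simulated datasets, each labelled only by the true value of a queried parameter, can return efficient estimates and valid confidence regions without any correction. The existing guarantee, due to Yan, Zhu, Shi and Wang (2026), requires a prior close to a Gaussian sieve of dimension $K=o(N^{1/3})$ at sample size $N$, and both the network and the number $T$ of pretraining samples grow faster than $K^2$. We remove these requirements, keeping the same labels, loss and layers, for a class of queries that contains all of their examples. A network whose depth and width do not depend on $N$ is efficient as soon as $T/\log N\to\infty$. The prior may be infinite dimensional, non-Gaussian and the same for all $N$, which answers a question left open in that work. With $d$ covariates, the required smoothness falls from more than $3d/2$ for the joint log density to more than $d/4$ for the regression functions. Both thresholds are exact. If $T/\log N$ does not diverge, some approximate empirical risk minimiser is inefficient, and at smoothness $d/4$ or below there are otherwise admissible priors under which no estimator is root-$N$ consistent.
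\end{abstract}

\noindent{\it Keywords:} amortised inference, pretraining complexity, prior-data fitted network, semiparametric efficiency, Transformer

\section{Introduction}

Efficient semiparametric estimation is traditionally done by hand. One derives the efficient influence function (EIF) of the target and then estimates its nuisance functions on every new dataset (Bickel et al., 1993). Prior-data fitted networks (M\"uller et al., 2022) suggest moving this work into pretraining. How large must such a network be, how many simulated datasets must it see, and what must the simulator look like, if its output is to be efficient?

Yan, Zhu, Shi and Wang (2026), henceforth YZSW, studied these questions for a Transformer that receives a dataset and a query and is trained with the true parameter as its label. Their main result, Theorem~3, gives efficiency and exact Wald coverage, in probability over populations, for a whole family of estimands. Other routes to efficient pretrained networks put the EIF into the labels, the prior or a later correction (Zhang, 2026; Melnychuk et al., 2026a,b). Section~\ref{app:related} of the supplementary material (SM) reviews this work.

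The guarantee of YZSW is, however, tied to a sieve. The prior must be close to a Gaussian series with $K=o(N^{1/3})$ terms, and the network stores the $K$ basis functions in its weights. To cover a Sobolev class of order $s$ in $d_V$ continuous coordinates, one needs $s>3d_V/2$, and the number of parameters and of pretraining samples then exceeds $N^{d_V/s}$. YZSW leave open whether a prior that does not grow with $N$ can be used.

We show that the complexity of the prior need not enter the cost of pretraining at all.
\begin{itemize}[leftmargin=*]
\item In terms of approximation, a Transformer with one attention head and a \emph{bounded} number of parameters is efficient uniformly over regression functions of smoothness $s>d/4$ in the $d$ covariates (Theorem~\ref{thm:net}). This holds for average, group and quantile treatment effects, partially linear projections, mean survival times and the other queries of Definition~\ref{def:query}.
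\item In terms of learning, every approximate minimiser of the pretraining loss over this class is efficient once $T/\log N\to\infty$ (Theorem~\ref{thm:main}). The conditions hold for all priors in the main theorem of YZSW, with no restriction on the growth of $K$, and for a wide class of priors that do not depend on $N$ (Proposition~\ref{prop:priors}).
\item In terms of optimality, neither $T/\log N\to\infty$ nor $s>d/4$ can be weakened (Theorem~\ref{thm:lower}). We do not cover every integral query allowed by YZSW, and no theorem for networks of fixed size can do so (Proposition~\ref{prop:weights}).
\end{itemize}

Section~\ref{sec:framework} describes the setting, Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their limits. All proofs are in the SM.

\section{Framework and methodology}\label{sec:framework}

\subsection{Problem setup}

The first $d\ge1$ coordinates of an observation $Z\in\R^{d_z}$ are covariates $X\in[0,1]^d$. Under a reference law $\P_0$, the vector $X$ is uniform and $\E(\|Z\|^p\mid X)$ is bounded for every $p$. For constants $0<c_0<1<C_0$, the model $\cP$ consists of the laws whose density relative to $\P_0$ has essential infimum above $c_0$ and essential supremum below $C_0$, and is continuous in the outcome if quantiles are queried. A query $q=(k,u)$ consists of a family $k$ from a finite set and an argument $u$ from a compact set. It specifies a parameter $\beta_q(\P)\in\R^{d_k}$.

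\begin{definition}[Moment and quantile queries]\label{def:query}
A \emph{component} is a scalar parameter $\gamma$ of one of two kinds. The sets and bounds below are common to all $\P\in\cP$ and all $u$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\gamma=\E_\P[w(X)G\{m(X)\}]$ with $m(x)=\E_\P\{\phi(Z)\mid X=x\}$. Here $\phi$ is a vector of polynomials, $G$ is a rational function whose denominator has no zero on a compact set $\cM$ containing the values of $m$, and $w$ is the indicator of a rectangle with endpoints polynomial in $u$.
\item $\gamma$ solves $F(\gamma)=\tau$, where $F(y)=\E_\P\{\P(Y\le y\mid D=1,X)\}$. Here $Y$ is a coordinate of $Z$, the variable $D\in\{0,1\}$ is a polynomial in $Z$, and $\tau$ is a polynomial in $u$. We require that $p(y\mid x)=\partial_y\P(Y\le y,D=1\mid X=x)$ be bounded and continuous in $y$, that it be bounded away from zero on an interval $[y_--1,y_++1]$, and that $\gamma\in[y_-+1,y_+-1]$.
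\end{enumerate}
We consider queries $\beta_q=R_k(\gamma_1,\dots,\gamma_r,u)$, where the $\gamma_j$ are components and $R_k$ is a rational map whose denominators are bounded away from zero on the range of its arguments.
\end{definition}

A component of the first kind has the EIF (Newey, 1994)
\begin{equation}\label{eq:eif}
\psi(Z)=w(X)\bigl[G\{m(X)\}+\nabla G\{m(X)\}^\T\{\phi(Z)-m(X)\}\bigr]-\gamma .
\end{equation}
With $w=1$, $\phi=(D,D1\{Y\le y\})$ and $G(m)=m_2/m_1$, the same formula gives the EIF $\chi_y$ of $F(y)$. A component of the second kind has the EIF $-\chi_\gamma/F'(\gamma)$ (Firpo, 2007). The chain rule yields the EIF $\psi^\star_{\P,q}$ of $\beta_q$, each moment of which is uniformly bounded, and the efficiency bound $V^\star_q(\P)=\E_\P(\psi^\star_{\P,q}\psi^{\star\T}_{\P,q})$.

\subsection{Pretraining and inference procedure}

The procedure is that of YZSW. All limits are taken as $N\to\infty$, and the distributions below may depend on $N$.

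\paragraph{Step 1: Simulation.}
Let $\pi=\pi_P\otimes\pi_q$ be a prior on populations and queries. Let $\pi_n$ be a law on sample sizes in $[N/C,CN]$, with $\pi_n(N)$ bounded away from zero. For $t\le T$, draw $(\P_t,q_t,n_t)\sim\pi\otimes\pi_n$ independently, and then a dataset $\cD^{(t)}\sim\P_t^{\otimes n_t}$. The pretraining data $\cT$ consist of the contexts $\cX_t=(\cD^{(t)},q_t)$ and the labels $\beta_{0,t}=\beta_{q_t}(\P_t)$.

\paragraph{Step 2: Pretraining.}
The class $\cF$, specified in Section~\ref{app:arch} of the SM, has $L$ blocks with one softmax head and GELU activations, widths $d_e$ and $d_f$, and weights in $[-N^{C_W},N^{C_W}]$. Each $f\in\cF$ returns an estimate $f^\beta$ in a ball of radius $C_\beta>\sup_{\P,q}\|\beta_q(\P)\|$ and a matrix $f^V$ with eigenvalues in $[v_-,v_+]\subset(0,\infty)$. The loss is
\[
\ell(f)=\tfrac12\log\det f^V+\tfrac n2(\beta_0-f^\beta)^\T(f^V)^{-1}(\beta_0-f^\beta),
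\]
and $\hat R_T(f)$ is its average over $\cT$. An \emph{approximate minimiser} is a measurable $\hat f\in\cF$ with
\begin{equation}\label{eq:erm}
\hat R_T(\hat f)\le\inf_{f\in\cF}\hat R_T(f)+\eopt,\qquad \eopt=o_p(1).
\end{equation}

\paragraph{Step 3: Inference.}
Independently of $\cT$, draw $(\P,q)$ from an evaluation law $\nu$ and then $\cD_N\sim\P^{\otimes N}$. The output $(\hat\beta,\hat V)=\hat f(\cD_N,q)$ defines the Wald region
$\hat{\mathcal C}_N=\{\beta:N(\hat\beta-\beta)^\T\hat V^{-1}(\hat\beta-\beta)\le\chi^2_{d_k,1-\alpha}\}$.

\section{Theoretical results}\label{sec:theory}

Write $\P_N$ for the empirical measure, and let the subscript $\nu$ refer to the joint law of $(\cT,\P,q,\cD_N)$. As in YZSW, $\hat f$ is \emph{efficient under $\nu$} if
\begin{equation}\label{eq:goal}
\hat\beta=\beta_q(\P)+\P_N\psi^\star_{\P,q}+o_\nu(N^{-1/2})\quad\text{and}\quad\hat V=V^\star_q(\P)+o_\nu(1).
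\end{equation}

\subsection{An efficient Transformer of fixed size}\label{sec:net}

Fix sequences $1\le H_N=N^{o(1)}$ and $\eta_N\to0$. We call a function $g$ on a box \emph{$s$-smooth} if some $g^\circ$ satisfies
\[
\|g^\circ\|_{C^s}\le H_N,\qquad\|g-g^\circ\|_{L_2}\le H_NN^{-1/2},\qquad\sup|g-g^\circ|\le\eta_N,
\]
where $\|\cdot\|_{C^s}$ is the H\"older norm. The main case is $g=g^\circ$. The remainder is allowed so as to include all the priors of YZSW.

Let $\cP_N(s)$ be the set of $\P\in\cP$ for which the regression $m$ of each component is $s$-smooth. For a quantile component, this refers to the regressions of $D$ and $D1\{Y\le y\}$ on $X$, for $y\in[y_-,y_+]$. In that case we also ask that $p$ be $s_0$-smooth on $[y_--1,y_++1]\times[0,1]^d$, for a fixed and arbitrarily small $s_0\in(0,1]$. No smoothness of the covariate density is assumed.

\begin{theorem}[Efficiency at fixed size]\label{thm:net}
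Let the queries be as in Definition~\ref{def:query} and let $s>d/4$. There is a constant $C_*$ such that, for any constants $L,d_e,d_f,C_W\ge C_*$, the class $\cF$ contains a deterministic $f_\circ$ with
\[
\sup_{\P\in\cP_N(s),\,q,\,n}\E_\P\Bigl\{n\|f_\circ^\beta-\beta_q(\P)-\P_n\psi^\star_{\P,q}\|^2+\|f_\circ^V-\clip V^\star_q(\P)\|_F\Bigr\}\to0,
\]
where $n$ ranges over $[N/C,CN]$ and $\clip$ truncates eigenvalues to $[v_-,v_+]$.
\end{theorem}

The network stores no basis. Attention fits a local polynomial at every observation in parallel, so the number of fitted coefficients grows with the number of tokens while the weights are shared. A finite correction removes the resulting bias without sample splitting. Divisions and quantile equations, which iterative methods solve with growing depth, are handled by letting attention search among the observations for a good starting value.

\subsection{Efficiency after pretraining}\label{sec:main}

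For a bounded function $b$, let $\P^b$ be the tilt with $d\P^b/d\P\propto e^b$.

\paragraph{Assumptions}
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} The queries are as in Definition~\ref{def:query}.
\item\label{A2} For $\pi$-almost all $(\P,q)$, the eigenvalues of $V^\star_q(\P)$ lie in a fixed compact subset of $(v_-,v_+)$.
\item\label{A3} $\pi_P\{\cP_N(s)\}=1-o(N^{-1})$ for some $s>d/4$.
\item\label{A4} (a) There is a linear space $\cB$ of bounded functions, dense in $L_2(\P_0)$, with the following property. For each $b\in\cB$ and $\P\sim\pi_P$, the total variation distance between the laws of $\P^{tb}$ and $\P$ tends to zero uniformly in $|t|\le N^{-1/2}$.

(b) For each $\delta>0$ there is a finite set of functions that contains a point within $L_2(\P_0)$ distance $\delta$ of $\psi^\star_{\P,q}$ with $\pi$-probability at least $1-\delta$, for all large $N$.
\item\label{A5} $\nu$ is contiguous to $\pi$, that is, $\pi(A_N)\to0$ implies $\nu(A_N)\to0$.
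\end{enumerate}

Condition~\ref{A4}(a) prevents the prior from knowing a fixed feature of $\P$ more precisely than the data do. It concerns one direction at a time and involves no rate. Condition~\ref{A4}(b) is automatic if $\pi$ does not depend on $N$. For such a prior, \ref{A3} holds whenever the H\"older norms have finite moments of all orders. Condition~\ref{A5} is weaker than the bounded $\chi^2$ divergence assumed by YZSW.

\begin{theorem}[Efficient amortised inference]\label{thm:main}
Suppose \ref{A1}--\ref{A5} hold and $L,d_e,d_f,C_W\ge C_*$ are constants. If $T/\log N\to\infty$, then every approximate minimiser $\hat f$ is efficient under $\nu$. In particular, in $\nu$-probability,
\[
\sqrt N\{\hat\beta-\beta_q(\P)\}\mid(\P,q,\cT)\rightsquigarrow\mathcal N\{0,V^\star_q(\P)\}
\quad\text{and}\quad
\P\{\beta_q(\P)\in\hat{\mathcal C}_N\mid q,\cT\}\to1-\alpha
\]
for every $\alpha\in(0,1)$. The first limit means that the bounded Lipschitz distance between the two laws tends to zero.
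\end{theorem}

The EIF appears in the proof, where it is used to build $f_\circ$, but plays no part in pretraining or inference.

To compare the two main theorems, we recall the priors of YZSW. Their $\P_0$ is a product of standard normal, uniform and finite uniform laws, with $d_V\ge d$ continuous coordinates. The functions $b_1,b_2,\dots$ form the tensor trigonometric basis, ordered by frequency, after each normal coordinate is mapped to $[0,1]$ by its distribution function. Then
\begin{equation}\label{eq:series}
d\P/d\P_0\propto\exp\Bigl(\sum_{j\le K}\theta_jb_j+r\Bigr),\qquad\|r\|_\infty=o(1),\quad\|r\|_{L_2(\P_0)}=o(N^{-1/2}),
\end{equation}
with bounds uniform over the support of the prior, which lies in $\cP$. Given $r$, the vector $\theta$ has a density $w_\pi$ relative to independent $\mathcal N(0,\sigma^2j^{-2a})$ variables conditioned on $\|\theta\|_1\le B$, where $a>1$. The function $\log w_\pi$ is uniformly bounded and $o(\sqrt N)$-Lipschitz. Their theorem further requires $K\to\infty$ and $K^{3\vee2a}=o(N)$.

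\begin{proposition}[Admissible queries and priors]\label{prop:priors}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The four examples of YZSW and their finite stacks satisfy \ref{A1}.
\item For these queries, every prior \eqref{eq:series} with $K\to\infty$ at any speed, or with $K=\infty$, satisfies \ref{A3} and \ref{A4}.
\item Let $\pi$ not depend on $N$, and let $b_1,b_2,\dots$ be any bounded functions with dense span in $L_2(\P_0)$. Suppose that, for each $K$, a draw from $\pi_P$ can be written as $\Q^{\theta_1b_1+\dots+\theta_Kb_K}$, where $\Q$ is a random law and $\theta$ has a Lebesgue density given $\Q$. Then \ref{A4} holds.
\end{enumerate}
\end{proposition}

By part (iii), any fixed simulator satisfies \ref{A4} after an arbitrarily small independent random tilt. Equation~\eqref{eq:resid} of the SM also shows that the posterior mean and scaled posterior covariance agree with $f_\circ$, and hence with $\hat f$, to first order. For these queries, the pretrained Transformer therefore recovers the efficient posterior moments of a prior that does not grow, as asked in the discussion of YZSW. Table~\ref{tab:compare} summarises the comparison.

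\begin{table}[ht]
\centering\small
\caption{Conditions for efficient inference. Both results allow weights polynomial in $N$.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & Theorem 3 of YZSW & Theorem~\ref{thm:main}\\
\midrule
Parameters & $O(K^2\log^{2d_V+2}N)$ & $O(1)$\\
Pretraining samples & $\gg K^2\log^{2d_V+7}N$ & $\gg\log N$\\
Prior & \eqref{eq:series} with $K^{3\vee2a}=o(N)$ & \ref{A3} and \ref{A4}, may be fixed\\
Smoothness class & $s>d_V(3/2\vee a)$, joint log density & $s>d/4$, regressions\\
Distribution shift & bounded $\chi^2$ divergence & contiguity\\
Queries & integral queries & Definition~\ref{def:query}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Sharpness of the conditions}\label{sec:lower}

\begin{theorem}[Both thresholds are exact]\label{thm:lower}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose \ref{A1}--\ref{A4} hold, $\pi_n(N)=1$, and $L,d_e,d_f,C_W$ are sufficiently large constants. Then every approximate minimiser is efficient under $\pi$ if and only if $T/\log N\to\infty$.
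\item For every $0<s\le d/4$ there is a prior for the average treatment effect with a binary outcome that satisfies \ref{A1}--\ref{A4} with this value of $s$, and under which every estimator $\tilde\beta$ obeys
$\Pr_\pi\{N|\tilde\beta-\beta_q(\P)|^2\le\log N\}\to0$.
Its H\"older radius is bounded if $s<d/4$ and is a power of $\log N$ if $s=d/4$.
\end{enumerate}
\end{theorem}

Part (i) holds for every admissible prior. It is a statement about empirical risk minimisation over $\cF$, and it arises because a network of fixed size can memorise order $\log N$ labels. The last result explains why the queries must be restricted. The integral queries of YZSW include $\E_\P w(X)$ for an arbitrary bounded function $w$, which a bounded number of weights cannot describe.

\begin{proposition}[Arbitrary weight functions]\label{prop:weights}
Let $Z=X\in[0,1]$, and let $\pi_P$ be \eqref{eq:series} with $K=\infty$, $r=0$ and $w_\pi=1$. There is an infinitely differentiable $w$ such that, whatever the constants defining $\cF$ and whatever $T$, no $\hat f\in\cF$ is root-$N$ consistent for $\E_\P w(X)$ under $\pi$.
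\end{proposition}

\section{Discussion}\label{sec:discussion}

For moment and quantile queries, pretraining need not learn the prior. It only has to find a short algorithm, and local flatness of the prior ensures that no rule can improve on an efficient one. The size of the network is then governed by the description of the estimands, and the number of pretraining samples by the $O(\log N)$ bits needed to specify its weights.

Several limitations remain. As in YZSW, the guarantee holds in probability over populations, assumes approximate minimisation of the empirical risk, and fits new weights for each range of sample sizes. We do not improve their result at a prescribed population. The constant $C_*$ is not optimised and grows as $s$ approaches $d/4$. Finally, Definition~\ref{def:query} omits nested regressions, such as those in longitudinal treatment effects, and functionals such as the integrated squared density. Proposition~\ref{prop:weights} does not rule these out, and we leave them open.

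\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bai, Y., Chen, F., Wang, H., Xiong, C. and Mei, S. (2023). Transformers as statisticians: provable in-context learning with in-context algorithm selection. \emph{NeurIPS}.
\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\item Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\item Ching, M., Popescu, I., Smith, N., Ma, T., Underwood, W. G. and Samworth, R. J. (2026). Efficient and minimax optimal in-context nonparametric regression with Transformers. arXiv:2601.15014.
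\item Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14.
\item Firpo, S. (2007). Efficient semiparametric estimation of quantile treatment effects. \emph{Econometrica} 75.
\item Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D. and Papailiopoulos, D. (2023). Looped Transformers as programmable computers. \emph{ICML}.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. \emph{Pacific J. Math.} 10.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}.
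\item Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Melnychuk, V., Balazadeh, V., Feuerriegel, S. and Krishnan, R. G. (2026a). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
\item Melnychuk, V., Javurek, E. and Feuerriegel, S. (2026b). Debiased prior-data fitted networks for amortized Bayesian semi-parametric inference. arXiv:2610.28314.
\item M\"uller, S., Hollmann, N., Pineda Arango, S., Grabocka, J. and Hutter, F. (2022). Transformers can do Bayesian inference. \emph{ICLR}.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. \emph{Econometrica} 62.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
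\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.
\item Shen, Z., Hsu, A., Lai, R. and Liao, W. (2025). Understanding in-context learning on structured manifolds: bridging attention to kernel methods. Preprint.
\item Weiss, G., Goldberg, Y. and Yahav, E. (2021). Thinking like Transformers. \emph{ICML}.
\item Yan, H., Zhu, J., Shi, C. and Wang, T. (2026). Can pretrained Transformers deliver semiparametrically efficient inference? arXiv:2611.27666.
\item Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.
\item Zhang, Z. (2026). Learning to fluctuate: statistical foundations for causal tabular pretraining. arXiv:2609.26290.
\item Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
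\end{list}
\endgroup

\clearpage
\appendix
\begin{center}\Large Supplementary material\end{center}

Section~\ref{app:related} reviews related work and Section~\ref{app:arch} specifies the architecture. Sections~\ref{app:net}, \ref{app:main} and \ref{app:lower} prove the results of Sections~\ref{sec:net}, \ref{sec:main} and \ref{sec:lower}. Throughout, $N$ is large, and the positive constants $c$ and $C$ may change from line to line.

\section{Related work}\label{app:related}

\paragraph{Pretrained networks for semiparametric inference.}
The framework, the architecture and the notion of efficiency used here are due to YZSW. Zhang (2026) adds the empirical mean of the EIF to the labels for the average treatment effect. Melnychuk et al.\ (2026a) correct the posterior after pretraining, and Melnychuk et al.\ (2026b) correct the labels or the prior. Theorem~\ref{thm:main} concerns the uncorrected network.

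\paragraph{Statistical theory of in-context learning.}
Bai et al.\ (2023) analyse pretraining by comparison with a network that runs a chosen algorithm, and we follow this plan. Shen et al.\ (2025) realise kernel smoothing by attention. Ching et al.\ (2026) realise local polynomial regression with $\Theta(\log n)$ parameters and obtain minimax prediction rates from polynomially many pretraining sequences. Efficiency requires more than a rate, namely a first order expansion and a consistent variance estimate.

\paragraph{Higher order estimation.}
The role of $d/4$ in minimax theory is classical (Birg\'e and Massart, 1995; Robins et al., 2009), and Theorem~\ref{thm:lower}(ii) adapts those mixtures to satisfy \ref{A4}. Efficient estimators above the threshold are given by Robins et al.\ (2008) and, without smoothness of the covariate density, by Liu et al.\ (2017). Zhang, Liu and Zhang (2026) treat more general treatment models. We do not claim the existence of such estimators as new. The content of Theorem~\ref{thm:net} is that a Transformer of fixed size computes one.

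\paragraph{Techniques.}
The correction \eqref{eq:theta} is the expansion of Zhou et al.\ (2021), applied here at every observation; see also Chang and Kuchibhotla (2026). Describing networks by programs follows Weiss et al.\ (2021), and using a dominant logit to undo the softmax normalisation follows Giannou et al.\ (2023). The shift argument in Section~\ref{app:main} is related to the van Trees inequality (Gill and Levit, 1995) and to the change of variables in Castillo and Rousseau (2015). The learning bound is an offset argument (Liang et al., 2015), applied to a truncated error as in YZSW. The notation $\tO$ is a moment version of stochastic domination (Erd\H{o}s et al., 2013).

\section{Transformer architecture and programs}\label{app:arch}

We use the class in Section~B.1 of YZSW with one head and no masking. The input is an $(n+1)\times d_e$ matrix $H$. Row $i\le n$ is an affine image of $Z_i$ followed by the flags $(1,0)$. The last row is a linear image of a vector $\xi(q,n)$ followed by $(0,1)$. This vector lists the constant one, the family indicators, the argument $u$ (with default arguments for the other families) and $n/n_{\max}$, where $n_{\max}\asymp N$. Each block applies
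\begin{align*}
H&\mapsto H+\operatorname{softmax}\{H\mathsf Q(H\mathsf K)^\T/\sqrt{d_e}\}H\mathsf V,\\
H&\mapsto H+\mathsf{GELU}(H\mathsf U_1+\mathbf 1\mathsf c_1^\T)\mathsf U_2+\mathbf 1\mathsf c_2^\T,
\end{align*}
in this order, where $\mathsf U_1$ has $d_f$ columns and $\mathsf{GELU}(x)=x\Phi(x)$. Two affine maps of the last row give a vector and a square matrix of dimension $d_0=\max_kd_k$, of which the $d_k$ coordinates of family $k$ are kept. The vector is projected onto the ball of radius $C_\beta$. The matrix is symmetrised and its eigenvalues are truncated to $[v_-,v_+]$.

\begin{definition}[Programs]
A \emph{register} is a vector $(a_i)_{i\le n+1}$. The initial registers hold the coordinates of $Z_i$, with $Z_{n+1}=0$, and those of $\xi(q,n)$. A \emph{program} is a list of operations, each of which creates a register whose $i$th entry is one of the following:
\begin{enumerate}[label=(P\arabic*),leftmargin=*,nosep]
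\item a polynomial in the $i$th entries of earlier registers;
\item the positive part $(a_i)_+$;
\item $\sum_{j\le n}e^{-Q_{ij}}v_{ij}$ or $\sum_{j\le n}e^{-Q_{ij}}v_{ij}/\sum_{j\le n}e^{-Q_{ij}}$, where $v_{ij}$ is a polynomial and $Q_{ij}$ a nonnegative polynomial in the $i$th and $j$th entries of earlier registers;
\item the truncated reciprocal $1/\{(a_i\vee c)\wedge C\}$.
\end{enumerate}
The list, the degrees and the constants in (P4) do not depend on $N$. The coefficients are bounded by a power of $N$.
\end{definition}

A program is defined for all inputs. Its registers, and their Lipschitz constants with respect to earlier registers, are bounded by a power of $N$ and of the size of the input. Writing $P/Q=PQ/Q^2$, a program evaluates any rational function wherever $c\le|Q|\le C$.

We call an event \emph{negligible} if its probability is $O(N^{-p})$ for every $p$. Let $\cE_n$ be the event that $\max_i\|Z_i\|\le N$ and every point of $[0,1]$ is within $N^{-1/2}$ of some first covariate $X_{i1}$. Its complement is negligible, uniformly over $\cP$.

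\section{Proofs for Section~\ref{sec:net}}\label{app:net}

Write $A=\tO(a)$ if $\|A\|_p=O(N^\varepsilon a)$ for all $p\ge2$ and $\varepsilon>0$, uniformly in $\P\in\cP_N(s)$, $q$, $n$ and any free indices. This relation is preserved by products and by maxima over polynomially many variables. All variables below have polynomially bounded moments, so negligible events may be ignored in such bounds. Put
\begin{equation}\label{eq:h}
h=N^{-2/(4s+d)},\qquad\varrho=(Nh^d)^{-1/2}=N^{-c_s},\qquad c_s=\frac{4s-d}{8s+2d}\in(0,\tfrac12).
\end{equation}
Then $N^{-1}\le h^{2s}=\varrho N^{-1/2}\le\varrho^2$. Let $\iota(t)=1\wedge(Nt)_+$, which programs compute exactly.

\begin{lemma}[Simulation of programs]\label{lem:sim}
For every program and $A>0$, a Transformer of bounded depth and width, with weights bounded by a power of $N$, reproduces all registers within $N^{-A}$ on $\cE_n$. These bounds depend on the coefficients of the program only through the power of $N$ that bounds them.
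\end{lemma}

\begin{lemma}[Moment components]\label{lem:moment}
Let $w(x)$ and $\phi(z)$ be computed by (P1) and (P2), with $|w|\le1$ and $\E(\|\phi\|^p\mid X)\le C_p$ for all $p$. Suppose that $m=\E(\phi\mid X=\cdot)$ is $s$-smooth with values in $\cM$. Define $\gamma$ and $\psi$ as in Definition~\ref{def:query}(i) and \eqref{eq:eif}. Then a program returns $\hat\gamma$ and $(\hat\psi_i)$ with
\[
\hat\gamma-\gamma-\P_n\psi=\tO(\varrho N^{-1/2})\quad\text{and}\quad\frac1n\sum_{i\le n}\{\hat\psi_i-\psi(Z_i)\}^2=\tO(\varrho^2).
\]
\end{lemma}

\begin{lemma}[Quantile components]\label{lem:quantile}
For a quantile component $\gamma$ with EIF $\psi$, a program returns $\hat\gamma$ and $(\hat\psi_i)$ such that $\sqrt n(\hat\gamma-\gamma-\P_n\psi)$ and $n^{-1}\sum_{i\le n}\{\hat\psi_i-\psi(Z_i)\}^2$ tend to zero in every $L_p$, uniformly in $\P\in\cP_N(s)$, $u$ and $n$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:net}}

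In each moment component, replace the rectangle indicator by a product of ramps $\iota$. This changes $w$ on a set of measure $O(N^{-1})$. Hence it changes $\gamma$ by $O(N^{-1})$ and $\psi$ by $o(1)$ in every $L_p$. By Lemma~\ref{lem:moment} and \eqref{eq:ros} below, the conclusion of Lemma~\ref{lem:quantile} thus holds for all components.

Collect the outputs into vectors $\hat\gamma$ and $\hat\psi_i$, and let the program return
\begin{equation}\label{eq:prog}
\tilde\beta=R_k(\hat\gamma,u)\quad\text{and}\quad\tilde V=\frac1n\sum_{i\le n}\tilde\psi_i\tilde\psi_i^\T,\qquad\tilde\psi_i=\partial_\gamma R_k(\hat\gamma,u)\hat\psi_i.
\end{equation}
All families are evaluated, and multiplication by the family indicators selects the queried one. Since $\hat\gamma-\gamma=\tO(N^{-1/2})$, Taylor's theorem gives $n\E\|\tilde\beta-\beta_q-\P_n\psi^\star\|^2\to0$. The Cauchy--Schwarz and Chebyshev inequalities give $\E\|\tilde V-V^\star\|_F\to0$.

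Let $f_\circ$ be the network of Lemma~\ref{lem:sim} with $A=2$, padded with zero weights to the required size. The projection of its estimate is inactive outside a negligible event, since $C_\beta>\sup\|\beta_q\|$. Eigenvalue truncation is nonexpansive, and the outputs are bounded on $\cE_n^c$. The theorem follows.\qed

\subsection{Technical lemmas for Theorem~\ref{thm:net}}

We use three inequalities. For independent centred copies $V_j$ of $V$ and $p\ge2$, Rosenthal's inequality states that
\begin{equation}\label{eq:ros}
\Bigl\|n^{-1}\sum_{j\le n}V_j\Bigr\|_p\le C_p\bigl(n^{-1/2}\|V\|_2+n^{-1+1/p}\|V\|_p\bigr).
\end{equation}
If $S$ is a function of independent $Z_1,\dots,Z_n$ and $S^{(j)}$ does not involve $Z_j$, then
\begin{equation}\label{eq:burk}
\|S-\E S\|_p^2\le C_p\sum_{j\le n}\|S-S^{(j)}\|_p^2.
\end{equation}
This follows from the Burkholder and Minkowski inequalities, since the $j$th Doob martingale difference has $L_p$ norm at most $2\|S-S^{(j)}\|_p$. See Hall and Heyde (1980, Theorems 2.10 and 2.12). Finally, probability weights $p_j\propto\exp(-Na_j^2)$ have entropy at most $\log n$, which gives
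\begin{equation}\label{eq:gibbs}
\sum_{j\le n}p_ja_j^2\le\min_{j\le n}a_j^2+\frac{\log n}N.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
\emph{Step 1: Reciprocals.} Let $a_i\in[c,C]$ be the truncated input of (P4), computed by (P1) and (P2). Put $t_j=X_{j1}/c$, and let $\bar t_i$ be the average of the $t_j$ with weights proportional to $\exp\{-N(1-a_it_j)^2\}$. On $\cE_n$, Jensen's inequality and \eqref{eq:gibbs} give $|1-a_i\bar t_i|\le N^{-1/3}$. Hence
\[
\bar t_i\sum_{l<M}(1-a_i\bar t_i)^l=\frac{1-(1-a_i\bar t_i)^M}{a_i}=\frac1{a_i}+O(N^{-M/3}).
\]
The original program amplifies errors by at most a fixed power of $N$. Taking $M$ to be a large constant, we may therefore assume that (P4) does not occur.

\emph{Step 2: Single operations.} Each result is written into a fresh column, which the residual connections preserve. The relations
\begin{gather*}
\mathsf{GELU}(x)-\mathsf{GELU}(-x)=x,\qquad|\varepsilon\,\mathsf{GELU}(x/\varepsilon)-x_+|\le\varepsilon,\\
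\frac{\mathsf{GELU}(\varepsilon x)+\mathsf{GELU}(-\varepsilon x)}{2\Phi'(0)\varepsilon^2}=x^2+O(\varepsilon^2x^4)
\end{gather*}
give linear maps, positive parts and squares, and hence products. On polynomially bounded inputs, any polynomial accuracy is reached by taking $\varepsilon$ to be a negative power of $N$.

For (P3), expand $v_{ij}$ into monomials and take out the factors depending on $i$, so that we may assume $v_{ij}=v_j$. Write $Q_{ij}=a_i^\T b_j$, where $a$ and $b$ are vectors of polynomial registers, and multiply $b_j$ and $v_j$ by the flag $1\{j\le n\}$. A head with logits $-a_i^\T b_j+\lambda1\{j=n+1\}$ returns
\[
\frac{\sum_{j\le n}e^{-Q_{ij}}v_j}{e^\lambda+\sum_{j\le n}e^{-Q_{ij}}}.
\]
The choice $\lambda=-N^{C'}$ with $C'$ large gives the normalised sum with exponentially small error. The choice $\lambda=C'\log N$, with values multiplied by $N^{C'}$, gives the unnormalised sum with relative error at most $nN^{-C'}$, since $Q_{ij}\ge0$. An initial head with logits $N1\{j=n+1\}$ copies $\xi(q,n)$ to all rows with exponentially small error.

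\emph{Step 3: Composition.} Choose the accuracies from the last layer backwards. Once the later layers are fixed, their composition has a polynomial Lipschitz constant on the unit ball around the exact state, because GELU and softmax are Lipschitz. The accuracy of the current layer can then be chosen so that it contributes $O(N^{-A-1})$ to the final error. The number of layers is bounded, so summing these contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
\emph{Step 1: The population fit.} Let $\Pi(t)$ be the vector of monomials of degree less than $s$ in $t\in\R^d$, with $\Pi(0)=e_1$. For an observation $z'$ with covariate $x'$, put $t=(x'-x)/h$ and
\[
\kappa(x,z')=h^{-d}e^{-\|t\|^2}\bigl(\Pi(t)\Pi(t)^\T,\ \Pi(t)\phi(z')^\T\bigr),\qquad U(x)=\E\kappa(x,Z).
\]
Let $\bar\kappa(x,z')=\kappa(x,z')-U(x)$ and $\omega_h(x)=h^{-d}\exp\{-\|x\|^2/(2h^2)\}$. Then
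\begin{equation}\label{eq:kappa}
\|\bar\kappa(x,z')\|\le C(1+\|\phi(z')\|)\{1+\omega_h(x-x')\},\qquad\E\|\bar\kappa(x,Z)\|^p\le C_ph^{-d(p-1)}.
\end{equation}
The first block of $U(x)$ has eigenvalues in $[c,C]$. Indeed, the covariate density is bounded above and below, and $[0,1]^d$ contains a cube of side $h$ with a vertex at $x$.

Define $\mu(S,B)=B^\T S^{-1}e_1$ and $m_h(x)=\mu\{U(x)\}$. The map $m\mapsto m_h$ is linear, reproduces polynomials of degree less than $s$, and has a kernel bounded by $C\omega_h(x-x')$. By Taylor's theorem it changes $m^\circ$ by at most $CH_Nh^s$. It maps $m-m^\circ$ to a function of $L_2$ norm at most $CH_NN^{-1/2}$ and, by Cauchy--Schwarz, of supremum norm at most $CH_N\varrho$. Thus $\delta_h(x)=\|m_h(x)-m(x)\|$ satisfies
\begin{equation}\label{eq:bias}
\sup\delta_h=o(1),\qquad\|\delta_h\|_{L_2}^2=\tO(\varrho N^{-1/2}),\qquad\sup_x\int\omega_h(x-x')\delta_h(x')\,dx'=\tO(\varrho).
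\end{equation}
Let
\[
\Psi(z,v)=G\{\mu(v)\}+\nabla G\{\mu(v)\}^\T\{\phi(z)-\mu(v)\}.
\]
This function is rational in $v$, with denominators bounded away from zero in a ball of fixed radius around each $U(x)$. There, each derivative $\mathrm D^k\Psi$ in $v$ is bounded by $C_k(1+\|\phi(z)\|)$. Differentiating once shows that
\begin{equation}\label{eq:orth}
\E\{\mathrm D\Psi(Z,U(x))[v]\mid X=x\}=\{m(x)-m_h(x)\}^\T\nabla^2G\{m_h(x)\}\,\mathrm D\mu\{U(x)\}[v],
\end{equation}
which is at most $C\delta_h(x)\|v\|$ in absolute value.

\emph{Step 2: Local $U$-statistics.} Let $\U_{k,i}(v)$ be the average of $\bigotimes_{l\le k}\{\kappa(X_i,Z_{j_l})-v\}$ over distinct indices $j_1,\dots,j_k\ne i$, with $\U_{0,i}=1$. Write $U_i=U(X_i)$. We claim that
\begin{equation}\label{eq:ustat}
\U_{k,i}(U_i)=\tO(\varrho^k),
\end{equation}
and that the same holds if one further index is excluded. By inclusion--exclusion, the sum over distinct indices is a fixed linear combination of tensor products, of total order $k$, of the power sums $\sum_j\bar\kappa(X_i,Z_j)^{\otimes l}$. Given $X_i$, \eqref{eq:ros} and \eqref{eq:kappa} yield $N^{-1}\sum_j\bar\kappa=\tO(\varrho)$ and $N^{-2}\sum_j\|\bar\kappa\|^2=\tO(\varrho^2)$. As $\sum_j\|\bar\kappa\|^l\le(\sum_j\|\bar\kappa\|^2)^{l/2}$ for $l\ge2$, the claim follows.

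\emph{Step 3: The estimator.} Let $M=\lceil1/(2c_s)\rceil$ and $\hat U_i=(n-1)^{-1}\sum_{j\ne i}\kappa(X_i,Z_j)$. Define
\begin{equation}\label{eq:theta}
\Theta_i(v)=\sum_{k=0}^M\frac1{k!}\mathrm D^k\Psi(Z_i,v)[\U_{k,i}(v)],\qquad\hat\gamma=\frac1n\sum_{i\le n}w(X_i)\Theta_i(\hat U_i).
\end{equation}
Each $\U_{k,i}(\hat U_i)$ is a polynomial in the reciprocals of $n-1,\dots,n-M$ and in the sums $\sum_{j\ne i}\kappa(X_i,Z_j)^{\otimes l}$. These sums are obtained from (P3) with $Q_{ij}=l\|X_i-X_j\|^2/h^2$, after subtracting the polynomial term $j=i$. By \eqref{eq:ustat}, $\max_i\|\hat U_i-U_i\|=\tO(\varrho)$, so all denominators are bounded away from zero outside a negligible event. Outside this event, a program computes $\hat\gamma$.

The derivative of $\Theta_i$ telescopes:
\[
\mathrm D\Theta_i(v)[v']=\frac1{M!}\mathrm D^{M+1}\Psi(Z_i,v)[v'\otimes\U_{M,i}(v)].
\]
Expanding around $U_i$ and using \eqref{eq:ustat}, the supremum of $\|\U_{M,i}(v)\|$ over the segment from $U_i$ to $\hat U_i$ is $\tO(\varrho^M)$. Hence $\Theta_i(\hat U_i)-\Theta_i(U_i)=\tO(\varrho^{M+1})$, and
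\begin{equation}\label{eq:Sk}
\hat\gamma=\sum_{k=0}^M\frac{S_k}{k!}+\tO(\varrho N^{-1/2}),\qquad S_k=\frac1n\sum_{i\le n}w(X_i)\,\mathrm D^k\Psi(Z_i,U_i)[\U_{k,i}(U_i)].
\end{equation}

\emph{Step 4: The terms of \eqref{eq:Sk}.} The difference $S_0-\gamma-\P_n\psi$ is the empirical mean of a function bounded by $C\delta_h(X)(1+\|\phi(Z)\|)$. Its expectation is
\[
\E\bigl[w\{G(m_h)+\nabla G(m_h)^\T(m-m_h)-G(m)\}\bigr]=O(\|\delta_h\|_{L_2}^2).
\]
By \eqref{eq:bias} and \eqref{eq:ros} with $p$ large, $S_0-\gamma-\P_n\psi=\tO(\varrho N^{-1/2})$.

For $k\ge1$ we have $\E S_k=0$. By \eqref{eq:burk}, it suffices to show that the terms of $S_k$ involving $Z_j$ add up to $\tO(\varrho/N)$. The term $i=j$ is $\tO(\varrho^k/N)$ by \eqref{eq:ustat}. The others add up to
\begin{equation}\label{eq:nbr}
\frac k{n(n-1)}\sum_{i\ne j}w(X_i)\,\mathrm D^k\Psi(Z_i,U_i)\bigl[\bar\kappa(X_i,Z_j)\otimes\U^{-j}_{k-1,i}(U_i)\bigr],
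\end{equation}
where the superscript excludes the index $j$.

If $k\ge2$, we use \eqref{eq:kappa} and \eqref{eq:ustat}, together with $\max_i\|\phi(Z_i)\|=\tO(1)$ and $n^{-1}\sum_{i\ne j}\omega_h(X_i-X_j)=\tO(1)$. These show that \eqref{eq:nbr} is $\tO(\varrho^{k-1}/N)$. If $k=1$, the summands are independent given $Z_j$. Their conditional mean is $\tO(\varrho)$ by \eqref{eq:kappa}--\eqref{eq:orth}, and their average deviates from it by $\tO(\varrho)$, by \eqref{eq:ros}. This proves the first assertion.

\emph{Step 5: Influence values.} Put $\hat\psi_i=w(X_i)\Psi(Z_i,\hat U_i)-\hat\gamma$. Outside a negligible event,
\[
|\hat\psi_i-\psi(Z_i)|\le C(1+\|\phi(Z_i)\|)\{\|\hat U_i-U_i\|+\delta_h(X_i)\}+|\hat\gamma-\gamma|.
\]
Since $\P_n\delta_h^2=\tO(\varrho^2)$ by \eqref{eq:ros} and \eqref{eq:bias}, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quantile}]
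We estimate $F$, find a starting value of polynomial accuracy, and take a bounded number of Newton steps with a frozen slope.

Let $I=[y_-,y_+]$ and $e(x)=\P(D=1\mid X=x)$. The density $g=F'$ equals $\E\{p(y\mid X)/e(X)\}$. Up to constant factors in $H_N$ and $\eta_N$, it is $s_0$-smooth with $g^\circ(y)=\E\{p^\circ(y\mid X)/e(X)\}$. For $y\in[y_--1,y_++1]$, all of $e,p,g,e^\circ,p^\circ,g^\circ$ take values in $[c,C]$.

\emph{Step 1: A uniform expansion.} Apply Lemma~\ref{lem:moment} with $w=1$, $G(m)=m_2/m_1$ and $\phi=(D,D\iota(y-Y))$, and call the outputs $\hat F(y)$ and $\hat\chi_i(y)$. The ramp changes the regression, and hence $F(y)$, by $O(N^{-1})$. The resulting influence function differs from $\chi_\gamma$ by a bounded function with second moment $O(|y-\gamma|+N^{-1})$. Integrating $g=g^\circ+(g-g^\circ)$ gives
\[
|F(y)-\tau-g^\circ(\gamma)(y-\gamma)|\le CH_N\bigl(|y-\gamma|^{1+s_0}+N^{-1/2}|y-\gamma|^{1/2}\bigr).
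\]
Put $y^*=\gamma-\P_n\chi_\gamma/g^\circ(\gamma)$. With \eqref{eq:ros}, these facts yield, for $y\in I$,
\begin{align}
\hat F(y)-\tau-g^\circ(\gamma)(y-y^*)&=\tO\bigl(\varrho N^{-1/2}+N^{-1/2}|y-\gamma|^{1/2}+|y-\gamma|^{1+s_0}\bigr),\label{eq:unif}\\
n^{-1}\textstyle\sum_i\{\hat\chi_i(y)-\chi_\gamma(Z_i)\}^2&=\tO(\varrho^2+|y-\gamma|).\label{eq:unif2}
\end{align}
On $\cE_n$ the left sides are $N^C$-Lipschitz in $y$, while the bounds on the right are at least $N^{-1}$. Taking a maximum over a grid of mesh $N^{-C-1}$ shows that, in each display, the supremum over $I$ of the ratio of the left side to the bound is $\tO(1)$. Both displays may therefore be used at data-dependent points.

\emph{Step 2: A starting value.} Write $\approx$ when the difference is $\tO(N^{-c})$ for some fixed $c>0$. Let $b=N^{-1/(4d+4)}$, let $k_b$ be the $\mathcal N(0,b^2)$ density, and let $\cA_i(v_j)$ be the average over $j\le n$ with weights proportional to $\exp(-\|X_i-X_j\|^2/b^2)$.

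Suppose that $v_j=v(Z_i,Z_j)$ for a deterministic function with $|v|\le C/b$. The mean weight is at least $cb^d$. By Hoeffding's inequality given $Z_i$, the average $\cA_i(v_j)$ is within $\tO(b^{-d-1}N^{-1/2})=\tO(N^{-1/4})$ of its population version. That version integrates the regression of $v(Z_i,\cdot)$ against a probability density bounded by $C\omega_b(\cdot-X_i)$. Such an integral reproduces a H\"older function up to $H_N$ times a power of $b$. A remainder of $L_2$ norm $H_NN^{-1/2}$ contributes at most $CH_Nb^{-(d+1)/2}N^{-1/2}$, even with additional smoothing in $y$. Consequently,
\begin{align*}
\hat e_i&=\cA_i(D_j)\approx e^\circ(X_i),\\
\hat p_i&=\cA_i\{D_jk_b(Y_j-Y_i)\}\approx p^\circ(Y_i\mid X_i)&&\text{on }\{Y_i\in I\},\\
\hat g_i&=n^{-1}\textstyle\sum_jD_jk_b(Y_j-Y_i)/\hat e_j\approx g^\circ(Y_i)&&\text{on }\{Y_i\in I\}.
\end{align*}
For the last line, replace $\hat e_j$ by $e^\circ(X_j)$, using $n^{-1}\sum_jD_jk_b(Y_j-Y_i)=\tO(1)$. Then apply Hoeffding's inequality, and replace $e^\circ$ by $e$ in the expectation at cost $O(\|e-e^\circ\|_{L_2})$. What remains is $(k_b*g)(Y_i)\approx g^\circ(Y_i)$.

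We now let each observation carry a candidate quantile, $t_j=t(X_j)$ with $t(x)=y_-+(y_+-y_-)x_1$. Put
\[
\tilde F_i=\hat F(y_-)+\cA_i\{D_j\,\iota(Y_j-y_-)\,\iota(t_j-Y_j)\,\hat g_j/\hat p_j\}.
\]
Only indices with $Y_j\in I$ contribute, so $\hat g_j/\hat p_j$ may be replaced by $g^\circ(Y_j)/p^\circ(Y_j\mid X_j)$. The summand is then a bounded function of $Z_j$ with regression
\[
\int_{y_-}^{t(x)}g^\circ(y)\frac{p(y\mid x)}{p^\circ(y\mid x)}\,dy+O(N^{-1}).
\]
This is within $O(H_NN^{-1/2})$ in $L_2$ of the Lipschitz function $F\{t(x)\}-F(y_-)$. Since $\hat F(y_-)\approx F(y_-)$, we obtain $\tilde F_i\approx F(t_i)$.

Let $y_0$ be the average of the $t_j$ with weights proportional to $\exp\{-N(\tilde F_j-\tau)^2\}$. We have $|F(t)-\tau|\asymp|t-\gamma|$ on $I$, and $\min_j|t_j-\gamma|\le CN^{-1/2}$ on $\cE_n$. By \eqref{eq:gibbs}, $y_0-\gamma=\tO(N^{-c_1})$ for some $c_1\in(0,1/4]$. Every quantity in this step is computed by a program.

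\emph{Step 3: Iteration.} By \eqref{eq:unif},
\[
\hat g=N^{c_1}\{\hat F(y_0+N^{-c_1})-\hat F(y_0)\}=g^\circ(\gamma)+\tO(N^{-c_1s_0}).
\]
Set $y_{l+1}=y_l-\{\hat F(y_l)-\tau\}/\hat g$ and $c_2=\min(c_s,c_1/2,c_1s_0)$. Suppose that $y_l-\gamma=\tO(a)$ with $N^{-1/2}\le a\le N^{-c_1}$. Then $y_l\in I$ outside a negligible event, and the right side of \eqref{eq:unif} at $y_l$ is $\tO(aN^{-c_2})$. Since $y^*-\gamma=\tO(N^{-1/2})$,
\[
y_{l+1}-y^*=\{1-g^\circ(\gamma)/\hat g\}(y_l-y^*)+\tO(aN^{-c_2})=\tO(aN^{-c_2}).
\]
After $\lceil1/c_2\rceil+1$ steps we therefore reach $\hat\gamma=y^*+\tO(N^{-1/2-c_2})$. Put $\hat\psi_i=-\hat\chi_i(\hat\gamma)/\hat g$. The lemma follows from \eqref{eq:unif2} and $g^\circ(\gamma)-g(\gamma)=O(\eta_N)$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

We show that the error of $f_\circ$ cannot be predicted from the data, and deduce that any rule with comparable empirical risk is close to $f_\circ$. Expectations refer to a generic pretraining sample with context $\cX$ and label $\beta_0$, and $\hat\E_T$ is the average over $\cT$.

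\paragraph{Step 1: Consequence of local flatness.}
Let $\Delta^\star=\sqrt n\,\P_n\psi^\star_{\P,q}$. We claim that
\begin{equation}\label{eq:flat}
\E\|\E(\Delta^\star\mid\cX)\|^2+\E\|\E(\Delta^\star\Delta^{\star\T}-V^\star\mid\cX)\|_F\to0.
\end{equation}
It suffices to argue along an arbitrary sequence of sizes $n\asymp N$. Let $\varphi=\varphi_N(\cX)$ be any statistics with $|\varphi|\le1$ that vanish outside one family $k$. Fix $b\in\cB$, $t\in\R$ and a Lipschitz function $\lambda:L_2(\P_0)^{d_k}\to[0,1]$. Put $\P'=\P^{tb/\sqrt n}$, and set $\lambda(\psi^\star_{\P',q})=0$ if $\P'\notin\cP$.

By \ref{A3} and \ref{A4}(a), both $\P$ and $\P'$ lie in $\cP_N(s)$ with probability tending to one. As $d\P'/d\P=1+O(N^{-1/2})$ uniformly, the tilt changes every $m$, $F$, $F'$ and $\gamma$ by $O(N^{-1/2})$. By smoothness, it changes $F'(\gamma)$ by $o(1)$. The formulae for the EIF then give $\|\psi^\star_{\P',q}-\psi^\star_{\P,q}\|_{L_2(\P_0)}=o(1)$ on that event. Using \ref{A4}(a) and then this bound,
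\[
\E_\pi\{\lambda(\psi^\star_{\P,q})\E_\P\varphi\}=\E_\pi\{\lambda(\psi^\star_{\P',q})\E_{\P'}\varphi\}+o(1)=\E_\pi\{\lambda(\psi^\star_{\P,q})\E_{\P'}\varphi\}+o(1).
\]
Let $G_b=\sqrt n(\P_nb-\E_\P b)$ and $\sigma_b^2=\Var_\P b$. The likelihood ratio of $\P'^{\otimes n}$ to $\P^{\otimes n}$ is $\exp\{tG_b-t^2\sigma_b^2/2+O(n^{-1/2})\}$. Hence
\[
\E\bigl[\lambda(\psi^\star_{\P,q})\,\varphi\,\{\exp(tG_b-t^2\sigma_b^2/2)-1\}\bigr]\to0\quad\text{for each }t.
\]
Since $G_b$ is uniformly sub-Gaussian, the left side has a uniformly bounded third derivative in $t\in[-1,1]$. By finite differences, its first two derivatives at zero tend to zero. With polarisation we get, for all $b,b'\in\cB$,
\begin{equation}\label{eq:bb}
\E(\lambda\varphi G_b)\to0\quad\text{and}\quad\E[\lambda\varphi\{G_bG_{b'}-\operatorname{Cov}_\P(b,b')\}]\to0.
\end{equation}

Given $\delta>0$, use \ref{A4} to choose finitely many $b^l\in\cB^{d_k}$ whose $2\delta$-balls miss $\psi^\star_{\P,q}$, for queries of family $k$, with probability at most $\delta$. Take Lipschitz functions $\lambda_l\ge0$, supported in the $3\delta$-balls, whose sum is at most one and equals one on the $2\delta$-balls. On the support of $\lambda_l$ we have $\E_\P\|\Delta^\star-G_{b^l}\|^2\le C\delta^2$. Summing \eqref{eq:bb} over $l$ shows that $\E(\varphi\Delta^\star)$ and $\E\{\varphi(\Delta^\star\Delta^{\star\T}-V^\star)\}$ have norm at most $C\delta+o(1)$.

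Now take $\varphi$ to be the sign of an entry of either conditional expectation in \eqref{eq:flat}, and let $\delta\to0$. Both conditional expectations tend to zero in $L_1$. As $\E\|\Delta^\star\|^4$ is bounded, \eqref{eq:flat} follows.

\paragraph{Step 2: Decomposition of the loss.}
Put $\Delta=\sqrt n(\beta_0-f_\circ^\beta)$ and $\Gamma=\Delta\Delta^\T-f_\circ^V$. We always have $\|\Delta\|^2\le CN$, so Theorem~\ref{thm:net}, \ref{A2} and \ref{A3} give $\E\|\Delta+\Delta^\star\|^2+\E\|f_\circ^V-V^\star\|_F\to0$. Thus $\|\Delta\|^2$ is uniformly integrable and, by \eqref{eq:flat},
\begin{equation}\label{eq:resid}
\E\|\E(\Delta\mid\cX)\|^2+\E\|\E(\Gamma\mid\cX)\|_F\to0.
\end{equation}
For $B\ge1$, multiply $\Delta$ and $\Gamma$ by $1\{\|\Delta\|\le B\}$ and centre them given $\cX$. Call the results $\Delta_B$ and $\Gamma_B$. By \eqref{eq:resid} and uniform integrability, $r_B=\|\Delta-\Delta_B\|^2+\|\Gamma-\Gamma_B\|_F$ satisfies
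\begin{equation}\label{eq:rB}
\lim_{B\to\infty}\limsup_{N\to\infty}\E r_B=0.
\end{equation}
For $f\in\cF$, define
\[
\delta_f=\sqrt n(f^\beta-f_\circ^\beta),\quad A=(f^V)^{-1},\quad A_\circ=(f_\circ^V)^{-1},\quad e_f=\|\delta_f\|^2+\|A-A_\circ\|_F^2,
\]
and let $\cJ(f)=\E(1\wedge e_f)$. Expanding the loss gives
\begin{align*}
2\{\ell(f)-\ell(f_\circ)\}={}&\delta_f^\T A\delta_f-2\delta_f^\T A\Delta+\tr\{(A-A_\circ)\Gamma\}\\
&+\bigl[\tr\{(A-A_\circ)A_\circ^{-1}\}-\log\det A+\log\det A_\circ\bigr].
\end{align*}
By strong convexity of $-\log\det$, the last bracket is at least $v_-^2\|A-A_\circ\|_F^2/2$. Also $2\delta_f^\T A(\Delta-\Delta_B)\le\delta_f^\T A\delta_f/2+2\|\Delta-\Delta_B\|^2/v_-$. Therefore
\begin{equation}\label{eq:offset}
\ell(f)-\ell(f_\circ)\ge c_3e_f-\zeta_f-C_3r_B,\qquad\zeta_f=\delta_f^\T A\Delta_B-\tfrac12\tr\{(A-A_\circ)\Gamma_B\}.
\end{equation}
The constants $c_3$ and $C_3$ do not depend on $B$. Moreover, $\E(\zeta_f\mid\cX)=0$ and $|\zeta_f|\le C_Be_f^{1/2}$.

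\paragraph{Step 3: A finite cover.}
Call a context bounded if $\max_i\|Z_i\|\le NT$. By Markov's inequality, a context is unbounded with probability $O(N^{-1}T^{-2})$, so all $T$ contexts are bounded with probability tending to one.

On bounded contexts, induction over the fixed number of layers shows that the activations are at most $(NT)^C$ and the outputs are $(NT)^C$-Lipschitz in the weights. The number of weights is bounded. A grid therefore gives a deterministic $\cG\subset\cF$ with $\log|\cG|\le C\log(NT)$ that approximates the outputs of each $f$ within $(NT)^{-2}$ on bounded contexts. Replacing $f$ by its approximation changes $\ell(f)$ and $e_f$ on such contexts, and also $\cJ(f)$, by $O(N^{-1})$.

\paragraph{Step 4: Stochastic error.}
Let $t=\min(c_3/C_B^2,1/c_3)$. For deterministic $f$, Hoeffding's lemma given $\cX$ yields
\[
\E e^{t(\zeta_f-c_3e_f)}\le\E e^{-tc_3e_f/2}\le1-tc_3\cJ(f)/4\le e^{-tc_3\cJ(f)/4}.
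\]
By independence, Markov's inequality and a union bound, with probability at least $1-N^{-1}$,
\[
\hat\E_T(c_3e_f-\zeta_f)\ge\frac{c_3}4\cJ(f)-\frac{\log(N|\cG|)}{tT}\quad\text{for all }f\in\cG.
\]
Combining this with \eqref{eq:erm}, \eqref{eq:offset} and Step~3, we find that, with probability tending to one,
\[
\frac{c_3}4\cJ(\hat f)\le\eopt+C_3\hat\E_Tr_B+\frac{C\log(NT)}{tT}+\frac CN.
\]
The condition $T/\log N\to\infty$ implies $\log(NT)/T\to0$. Letting $N\to\infty$ and then $B\to\infty$, and using \eqref{eq:rB} with Markov's inequality, we obtain $\cJ(\hat f)=o_p(1)$.

\paragraph{Step 5: Evaluation.}
As $\pi_n(N)\ge c$, it follows that $e_{\hat f}=o_\pi(1)$ on an independent sample of size $N$. Since $f_\circ$ satisfies \eqref{eq:goal} under $\pi$, so does $\hat f$. The law of $(\cT,\cD_N)$ given $(\P,q)$ is the same under $\pi$ and $\nu$, so \ref{A5} transfers \eqref{eq:goal} to $\nu$.

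By Markov's inequality, the conditional probability, given $(\P,q,\cT)$, that either normalised remainder in \eqref{eq:goal} exceeds a fixed $\varepsilon>0$ is $o_\nu(1)$. The third moments of $\psi^\star_{\P,q}$ are bounded, so Lyapunov's central limit theorem applies to $\sqrt N\,\P_N\psi^\star_{\P,q}$ uniformly over the pairs satisfying \ref{A2}. Slutsky's lemma gives the normal limit and the coverage.\qed

\subsection{Proof of Proposition~\ref{prop:priors}}

\paragraph{Part (i).}
The treatment effect in a rectangle with indicator $w$ is
\[
\E\Bigl[w(X)\Bigl\{\frac{\E(DY\mid X)}{\E(D\mid X)}-\frac{\E((1-D)Y\mid X)}{\E(1-D\mid X)}\Bigr\}\Bigr]\Big/\E w(X),
\]
a ratio of moment components. A quantile treatment effect is the difference of the quantile components for $D$ and $1-D$. The partially linear projection on a regressor $W$ is $\{\E\Var(W\mid X)\}^{-1}\E\operatorname{Cov}(W,Y\mid X)$, whose two factors have moment components as entries. Its contrasts are linear in the argument $u$.

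The restricted mean survival time of YZSW is $\sum_{0\le j<u}\E\prod_{1\le l\le j}\{1-\lambda_l(X)\}$, where each discrete hazard $\lambda_l$ is a ratio of conditional probabilities. The observed times and the horizons $u$ range over finite sets, on which indicators are polynomials.

In all four cases, the density bounds on $\cP$ and the lower bound that YZSW place on the volume of a group keep the denominators away from zero. The outcome is normal under $\P_0$, so they also give the bounds in Definition~\ref{def:query}(ii). Stacking queries preserves the definition.

\paragraph{Part (ii).}
Since $a>1$, the event $\|\theta\|_1\le B$ has Gaussian probability bounded away from zero, uniformly in $K\le\infty$. The law of $\theta$ is thus at most a constant times the unconditioned Gaussian law.

Under the latter, consider the terms of $\sum_j\theta_jb_j$ with $2^{(l-1)d_V}<j\le2^{ld_V}$. They form a trigonometric polynomial of degree $O(2^l)$ with pointwise variance $O(2^{-ld_V(2a-1)})$. Its supremum norm is at most twice its maximum over a grid of $O(2^{ld_V})$ points. By the Gaussian maximal inequality and Bernstein's inequality for trigonometric polynomials, its expected $C^s$ norm is
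\[
O\bigl\{(l+1)^{1/2}2^{ls-ld_V(a-1/2)}\bigr\}.
\]
This is summable over $l\ge0$ for $s=d_V/2>d/4$. By Gaussian concentration, the $C^s$ norm of the series is bounded in probability, and is at most $\log N$ with probability $1-o(N^{-1})$.

The series is bounded by $CB$, and $\P_0$ is a product measure. On the preceding event, the regressions and the function $p$ computed with $r=0$ therefore have H\"older norms $O(\log^CN)$. By conditional Cauchy--Schwarz, restoring $r$ changes them by $O(\|r\|_{L_2(\P_0)})$ in $L_2$ and by $O(\|r\|_\infty)$ uniformly. This proves \ref{A3}.

For \ref{A4}(a), let $\cB$ be the span of $1,b_1,b_2,\dots$. For large $N$, tilting by $tb$ translates $\theta$ by $tv$, for a fixed and finitely supported $v$. The Gaussian factor changes by $O(|t|)$ in total variation, and $\log w_\pi$ changes by $o(\sqrt N)|t|$. The constraint is affected only if $|\,\|\theta\|_1-B\,|\le|t|\|v\|_1$. This event has probability $O(|t|)$, because $|\theta_1|$ has a bounded density under the Gaussian law. All three terms vanish for $|t|\le N^{-1/2}$.

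For \ref{A4}(b), the Arzel\`a--Ascoli theorem shows that, with probability at least $1-\delta$, the density of $\P$ is within $o(1)$ of a fixed subset of $\cP$ that is compact in the supremum norm. The map from the density, in this norm, and $u$ to $\psi^\star_{\P,q}\in L_2(\P_0)$ is continuous (YZSW, Proposition~C.1). As the arguments $u$ form a compact set, \ref{A4}(b) follows.

\paragraph{Part (iii).}
Let $\cB$ be the span of the $b_j$, let $b=\sum_{j\le K}v_jb_j$, and let $\rho(\cdot\mid\Q)$ be the conditional density of $\theta$. The distance in \ref{A4}(a) is at most $\E\int|\rho(\theta-tv\mid\Q)-\rho(\theta\mid\Q)|\,d\theta$. It vanishes as $t\to0$, by continuity of translation in $L_1$ and dominated convergence. Condition~\ref{A4}(b) holds because $L_2(\P_0)$ is separable.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

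Sufficiency is Theorem~\ref{thm:main}. For necessity, we keep the notation of its proof, whose Steps~1--3 place no condition on $T$.

\begin{lemma}[Memorisation]\label{lem:mem}
Let $T=O(\log N)$ and $\delta>0$. There are $c_\delta>0$ and random variables $\rho_t$ with $\E\rho_t^2\le\delta$ such that the following holds for $T'=T\wedge\lfloor c_\delta\log N\rfloor$. With probability tending to one, some $f\in\cF$ satisfies
\[
\sqrt N\|f^\beta(\cX_t)-\beta_{0,t}\|\le\rho_t\ \ (t\le T'),\qquad\|f^\beta(\cX_t)-f_\circ^\beta(\cX_t)\|\le CN^{-2}\ \ (T'<t\le T).
\]
Its covariance output can be taken to be identically $v_-I$, or to be within $CN^{-2}$ of $f_\circ^V$ at every $\cX_t$.
\end{lemma}

\begin{proof}
We use the positions of a few covariates as a source of noise. Let $M=\lfloor N^{1/4}\rfloor$, and let $\vartheta,B>0$ be constants. Choose disjoint intervals $[x_{jl},x_{jl}+\vartheta/N]\subset[0,1]$ for $j\le M$ and $l\le d_0$. Let $\varsigma$ be a continuous piecewise linear function with range $[-1,1]$ that vanishes outside $(0,1)$. Define $S_j\in\R^{d_0}$ by
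\[
S_{jl}=B\sum_{i\le N}\varsigma\{N(X_{i1}-x_{jl})/\vartheta\}.
\]
Let $f_j$ simulate, within $N^{-2}$, the program \eqref{eq:prog} with $N^{-1/2}S_j$ added to $\tilde\beta$. The new coefficients are at most $N^2$ for large $N$. By Lemma~\ref{lem:sim}, the required size does not depend on $j$, $\vartheta$ or $B$. Setting the covariance readout to zero gives the output $v_-I$.

Fix $(\P,q)$ and let $A$ be the event that the first covariate lies in one of the intervals, so that $\P(A)\le CM/N$. Generate independent $Z_i'\sim\P(\cdot\mid A^c)$, $Z_i''\sim\P(\cdot\mid A)$ and Bernoulli variables $\epsilon_i$ with mean $\P(A)$. Set $Z_i=Z_i''$ if $\epsilon_i=1$ and $Z_i=Z_i'$ otherwise. Then $\Delta'=-N^{-1/2}\sum_i\psi^\star_{\P,q}(Z_i')$ is independent of the set of observations in $A$. Since $\E(\|\psi^\star\|^2\mid X)$ is bounded, $\E\|\Delta'+\Delta^\star\|^2\le CM^2/N$. Hence $\E\|\Delta-\Delta'\|^2\to0$.

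The binomial law with parameters $(N,p)$ is within $Np^2$ of the Poisson law in total variation (Le Cam, 1960). At a total cost of $O(TN^{-1/2})$ in probability, we may thus treat the observations in $A$ in each dataset as a Poisson process, independent of $\Delta'_t$ given $(\P_t,q_t)$. The first covariates of this process have intensity between $c_0N$ and $C_0N$.

Given all $(\P_t,q_t,\Delta'_t)$, the variables $S_{jl}(\cX_t)$ are then independent. We have $S_j(\cX_t)=0$ with probability at least $e^{-C_0d_0\vartheta}$. Also, $S_j(\cX_t)$ is within $\sqrt\delta/3$ of any prescribed point of $[-B,B]^{d_0}$ with probability at least some $p_0=p_0(\vartheta,B,\delta)>0$. For the latter event, it suffices that each interval contain exactly one point, located in a suitable subinterval.

Let $\bar\Delta_t$ be the coordinatewise truncation of $\Delta'_t$ to $[-B,B]$, padded with zeros. By uniform integrability, choose $B$ with $\E\|\Delta_t-\bar\Delta_t\|^2\le\delta/9$ for large $N$. Then choose $\vartheta$ with $e^{-C_0d_0\vartheta T}\ge N^{-1/10}$, and finally $c_\delta$ with $p_0^{T'}\ge N^{-1/10}$. For each $j$, the event
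\[
\|S_j(\cX_t)-\bar\Delta_t\|\le\sqrt\delta/3\ \ (t\le T'),\qquad S_j(\cX_t)=0\ \ (T'<t\le T)
\]
has conditional probability at least $N^{-1/5}$. These $M$ events are conditionally independent, so one of them occurs with probability tending to one.

With probability $1-O(T/N)$, all datasets lie in $\cE_N$ and, by Chebyshev's inequality, all the estimates $f_\circ^\beta(\cX_t)$ lie a fixed distance inside the ball of radius $C_\beta$. The projection is then inactive for the selected $f_j$. The lemma holds with $\rho_t=\|\Delta_t-\bar\Delta_t\|+2\sqrt\delta/3$.
\end{proof}

If $T/\log N$ does not diverge, pass to a subsequence along which it tends to some $\kappa_0\in[0,\infty)$.

\paragraph{Case 1: $\kappa_0=0$.}
Here $T'=T$ for large $N$, whatever $\delta$. Let $\hat f$ minimise $\hat R_T$ over the networks whose covariance readout is zero. Every network has loss at least $(d_k/2)\log v_-$. By Lemma~\ref{lem:mem}, with probability tending to one,
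\[
\hat R_T(\hat f)-\inf_{f\in\cF}\hat R_T(f)\le\frac1{2v_-T}\sum_{t\le T}\rho_t^2.
\]
As $\delta$ is arbitrary, $\hat f$ satisfies \eqref{eq:erm}. But $\hat V=v_-I$, which by \ref{A2} violates \eqref{eq:goal}.

\paragraph{Case 2: $\kappa_0>0$.}
We show that no approximate minimiser is efficient. Take $f$ from Lemma~\ref{lem:mem} with the second choice of covariance. Then
\[
\hat R_T(f_\circ)-\hat R_T(f)\ge\frac1T\sum_{t\le T'}\Bigl(\frac{\|\Delta_t\|^2}{2v_+}-\frac{\rho_t^2}{2v_-}\Bigr)-\frac CN.
\]
By uniform integrability and \ref{A2}, the average of $\|\Delta_t\|^2$ over $t\le T'$ exceeds $v_-/2$ with probability tending to one. The average of $\rho_t^2$ is at most $2\delta$ with probability at least $1/2$. Take $\delta=v_-^2/(8v_+)$. Since $T'/T$ is bounded away from zero, there is $c>0$ such that
\begin{equation}\label{eq:gain}
\Pr\Bigl\{\inf_{f\in\cF}\hat R_T(f)\le\hat R_T(f_\circ)-c\Bigr\}\ge\tfrac12-o(1).
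\end{equation}

Suppose that $\hat f$ is efficient under $\pi$. As $f_\circ$ is also efficient, $\cJ(\hat f)=o_p(1)$. For deterministic $f$ and $\lambda>0$ we have $\E e^{\lambda(1\wedge e_f)}\le\exp\{e^\lambda\cJ(f)\}$. A union bound over $\cG$ gives, with probability tending to one,
\[
\hat\E_T(1\wedge e_{\hat f})\le\frac{e^\lambda}\lambda\cJ(\hat f)+\frac{C\log(NT)}{\lambda T}+o(1).
\]
The ratio $\log(NT)/T$ is bounded and $\lambda$ is arbitrary, so $\hat\E_T(1\wedge e_{\hat f})=o_p(1)$. By \eqref{eq:offset},
\[
\ell(f_\circ)-\ell(f)\le C_Be_f^{1/2}-c_3e_f+C_3r_B\le C_B'(1\wedge e_f)^{1/2}+C_3r_B.
\]
Averaging over $\cT$ and using \eqref{eq:rB} gives $\hat R_T(\hat f)\ge\hat R_T(f_\circ)-o_p(1)$. Together with \eqref{eq:erm}, this contradicts \eqref{eq:gain}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Under $\P_0$, let $W=2D-1$ and $Y$ be independent uniform signs, independent of $X$, and take $v_-<4<v_+$. Put $\lambda=\log N$, $a^2=\lambda N^{-1/2}$ and $1/h=\lceil(N\lambda^4)^{1/d}\rceil$. Fix a nonzero smooth function $\rho$ with compact support in $(0,1)^d$, and let the $x_j$ be the lower corners of the $h^{-d}$ grid cubes of side $h$. Draw $t$ uniformly from $[1,2]$ and independent uniform signs $\epsilon_j$. Define
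\[
\frac{d\Q}{d\P_0}=1+\delta(X)(W+Y),\qquad\delta(x)=ta\sum_j\epsilon_j\rho\{(x-x_j)/h\}.
\]
Then $\E_\Q(Y\mid W,X)=\delta/(1+\delta W)$, so the average treatment effect is
\[
\beta(\Q)=-2\int\frac{t^2a^2\rho^2}{1-t^2a^2\rho^2}.
\]
This is a function of $t$ alone, with derivative at most $-ca^2$.

Given $t$, the mixture of $\Q^{\otimes N}$ over the signs has $\chi^2$ divergence from $\P_0^{\otimes N}$ equal to
\[
\E\Bigl(1+2\int\delta\delta'\Bigr)^N-1\le\exp(CN^2a^4h^d)-1=O(\lambda^{-2}),
\]
where $\delta'$ uses independent signs. Up to $O(\lambda^{-1})$ in total variation, the data are therefore independent of $t$. An interval of length $4(\lambda/N)^{1/2}$ contains $\beta(\Q)$ for a set of $t$ of measure $O(\lambda^{-1/2})$. For any estimator, possibly randomised, applied to data from $\Q$, we deduce that
\begin{equation}\label{eq:base}
\Pr\{|\tilde\beta-\beta(\Q)|\le2(\lambda/N)^{1/2}\}\le C\lambda^{-1/2}.
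\end{equation}

We now make the prior locally flat. Let $(b_j)$ be the tensor trigonometric basis, let $K=\lceil(\log\lambda)^{1/5}\rceil$, and draw $\theta$ uniformly from $[-K,K]^K$, independently of $\Q$. Let $\pi_P$ be the law of $\P=\Q^b$ with $b=N^{-1/2}\sum_{j\le K}\theta_jb_j$.

A tilt as in \ref{A4}(a) translates a fixed number of the $\theta_j$ by a bounded amount, which costs $O(1/K)$ in total variation. The EIF converges uniformly to $2WY$, which gives \ref{A2} and \ref{A4}(b). Also $\|b\|_{C^s}=o(1)$ and $\|\delta\|_{C^s}\le Cah^{-s}$. The latter bound is $o(1)$ if $s<d/4$ and $O(\lambda^{3/2})$ if $s=d/4$, so the regressions have the stated smoothness.

Finally, $\|b\|_\infty\le CK^2N^{-1/2}$. Hence $|\beta(\P)-\beta(\Q)|\le(\lambda/N)^{1/2}$, and $d\P^{\otimes N}/d\Q^{\otimes N}$ has second moment at most $e^{CK^4}=o(\lambda^{1/2})$ under $\Q^{\otimes N}$. By Cauchy--Schwarz and \eqref{eq:base},
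\[
\Pr\nolimits_\pi\{|\tilde\beta-\beta(\P)|\le(\lambda/N)^{1/2}\}\le(Ce^{CK^4}\lambda^{-1/2})^{1/2}\to0.
\]
This proves the assertion.\qed

\subsection{Proof of Proposition~\ref{prop:weights}}

Let $w=\sum_j2^{-j}\zeta_jb_j$ with independent standard normal $\zeta_j$. This function is almost surely infinitely differentiable. The classes increase with $L,d_e,d_f$ and $C_W$, and $C_\beta$ can be regarded as one more weight. By countability, it suffices to prove the claim for almost every $w$ for one choice of these constants.

Draw $J$ independent populations $\P_1,\dots,\P_J$ from the prior, and an infinite sample from each. The functions $d\P_l/d\P_0-1$ are almost surely linearly independent. Indeed, given the others, dependence would confine one population to a smooth family with fewer than $J$ parameters, whereas its first $J$ coefficients have a Lebesgue density. Given the populations, $(\E_{\P_l}w)_{l\le J}$ is thus a nondegenerate Gaussian vector, independent of the samples.

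Let $A_N$ be the event that some $f\in\cF$ has error at most $N^{-1/3}$ on all $J$ datasets of size $N$. By Step~3 of the proof of Theorem~\ref{thm:main}, the vectors of $J$ outputs lie within $N^{-1/3}$, coordinatewise, of a set of $N^C$ points, where $C$ does not depend on $J$. Given the populations, $A_N$ therefore has probability $O(N^{C-J/3})$, which is summable for large $J$. The Borel--Cantelli lemma and Fubini's theorem give $\Pr(A_N\mid w)\to0$ for almost every $w$. A root-$N$ consistent $\hat f\in\cF$ would instead give $\Pr(A_N\mid w)\to1$.\qed

\end{document}
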